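\documentclass[3p,preprint]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\argmax}{argmax}

\begin{document}

\begin{frontmatter}

\title{Existence of Discrimination in Heterogeneous Games:\\ A Generic Criterion and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a finite population whose members are paired to play a symmetric matrix game. Each of them sees the payoff-irrelevant type of the opponent but not their own. We ask which games have an equilibrium in which different types are treated differently. With two actions the answer is known to depend on the signs of two payoff differences. For any number of actions and almost every payoff matrix, we give an explicit condition that is necessary and sufficient for discrimination into a given number of groups to occur in populations of arbitrarily large size. We then show that no algorithm can cover all matrices. For a fixed, sufficiently large number of actions, it is undecidable whether a game with integer payoffs admits discrimination in some population, even if the equilibrium is required to be evolutionarily stable. The reason is that a two-player game can impose any integer polynomial inequality on the sizes of the groups.
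\end{abstract}

\end{frontmatter}

\section{Introduction}

In a heterogeneous game each individual carries a mark, called a type, which has no effect on payoffs and which only the others can see. I\~{n}arra and Laruelle (2012) showed that in the hawk-dove game such a mark leads to evolutionarily stable discrimination. Other two-action games were analyzed by Barreira da Silva Rocha and Laruelle (2013) and by I\~{n}arra, Laruelle and Zuazo-Garin (2015). Laruelle and Rocha (2022) allowed any number of types. They proved that discrimination arises in anti-coordination games, with at most three groups, and never in coordination games. The question common to this work is which interactions turn an arbitrary distinction into unequal treatment.

Here we address that question for arbitrary finite symmetric two-player games. Our first result answers it for large populations and almost every payoff matrix. Call a game \emph{reversed} if it is obtained by changing the sign of all payoffs and adding a bonus to each action. Then discrimination into $l$ groups occurs in populations of arbitrarily large size if and only if some symmetric equilibrium of the original game is a weighted average of $l$ distinct quasi-strict symmetric equilibria of one reversed game. There is a similar criterion for evolutionarily stable discrimination. Both can be checked by an algorithm.

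One might expect the remaining games to yield to a finer case analysis. Our main result is that they cannot. For every integer polynomial $P$ we construct a game that admits discrimination exactly when the types can be arranged in groups of sizes $N_1,\dots,N_r\geq2$ with $P(N_1,\dots,N_r)>0$, together with two auxiliary groups of prescribed sizes. It follows from the unsolvability of Hilbert's tenth problem that no algorithm decides whether a game admits discrimination in some population. This holds with a fixed number of actions. It also holds if we know in advance that the game either has no discriminating equilibrium at all or has an evolutionarily stable one with twelve types.

Hardness results for equilibria of a single finite game, such as those of Gilboa and Zemel (1989), Conitzer and Sandholm (2008) and Garg et al.\ (2018), concern decidable problems. Datta (2003) encodes real polynomial equations in games with three players, and Prasad (1991) applies Hilbert's tenth problem to games with infinitely many actions. In our setting two players have finitely many actions, and the integers come from the population. The construction borrows three ideas. Extra actions that destroy unwanted equilibria appear in Conitzer and Sandholm (2008). Indifference conditions are used to do arithmetic in Daskalakis, Goldberg and Papadimitriou (2009). The encoding of an integer $N$ by the ratio $(N-1)/N$ is used by Hatami and Norine (2011) for inequalities between graph densities; Acevedo et al.\ (2023) adapt their argument to trace inequalities in arbitrary dimension.

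Section 2 sets out the model, Section 3 states the results and Section 4 discusses their scope. The Appendix contains the proofs.

\section{Heterogeneous games with k actions}

A \emph{population} consists of $n\geq2$ individuals divided into a set $T$ of types, with $n_t\geq1$ individuals of type $t$.\footnote{Laruelle and Rocha (2022) require $n_t\geq2$. Our theorems hold under either convention: the necessity arguments allow $n_t=1$, and the populations that we construct have $n_t\geq2$.} Two distinct individuals are drawn at random to play a symmetric game with $k$ actions, in which action $a$ earns $A_{ab}$ against action $b$. Each observes only the type of the other. A \emph{strategy} is therefore a list $\alpha=(\alpha_t)_{t\in T}$, where $\alpha_t$ is the mixed action played against type $t$. We call $\alpha_t$ the \emph{treatment} of type $t$.

The opponent has type $t$ with probability $n_t/n$. The player is then equally likely to be any of the other $n-1$ individuals. The expected payoff of $\alpha$ against $\beta$ is thus
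\begin{equation}
U(\alpha,\beta)=\frac{1}{n(n-1)}\sum_{t\in T}n_t\,\alpha_t^{\top}A\Big(\sum_{s\in T}n_s\beta_s-\beta_t\Big). \label{U}
\end{equation}

By an \emph{equilibrium} we mean a strategy that is a best reply to itself. For a vector $x$, let $\argmax x$ be the set of its largest coordinates and $\supp x$ the set of its nonzero coordinates. By (\ref{U}), $\alpha$ is an equilibrium if and only if
\begin{equation}
\supp\alpha_t\subseteq\argmax Az_t\quad\text{for all }t,\qquad\text{where } y=\sum_{s\in T}n_s\alpha_s\ \text{ and }\ z_t=y-\alpha_t. \label{EQ}
\end{equation}
It is \emph{quasi-strict} if all these inclusions are equalities. It is \emph{evolutionarily stable} if $U(\beta,\beta)<U(\alpha,\beta)$ for every best reply $\beta\neq\alpha$ to $\alpha$. A \emph{symmetric equilibrium of $A$} is, as usual, a mixed action $\mu$ with $\supp\mu\subseteq\argmax A\mu$.

The individuals who get the same treatment form a \emph{group}. A strategy is \emph{$l$-discriminating} if it has exactly $l$ groups, and \emph{discriminating} if $l\geq2$. It is \emph{totally discriminating} if each group is a single type.

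For a set $S$ of actions, let $V(S)$ be the space of vectors that vanish outside $S$ and whose coordinates sum to zero. Let $q(\delta)=\delta^{\top}A\delta$. The usual second-order test for stability (Haigh, 1975) takes the following form.

\begin{lemma}\label{LemESS}
Let $\alpha$ be an equilibrium whose groups have sizes $N_1,\dots,N_l$ and treatments with supports $S_1,\dots,S_l$. If $\alpha$ is evolutionarily stable, then
\begin{equation}
q\Big(\sum_j\delta_j\Big)-\sum_j\frac{q(\delta_j)}{N_j}<0\quad\text{whenever the }\delta_j\in V(S_j)\text{ are not all zero.} \label{ESS}
\end{equation}
The converse holds if $\alpha$ is quasi-strict and totally discriminating.
\end{lemma}

\section{Discriminating equilibria with k actions}

We start with large populations. For $c\in\mathbb{R}^k$, the reversed game with bonuses $c$ pays $c_a-A_{ab}$ to action $a$ against action $b$. An \emph{$l$-splitting} of $A$ consists of a vector $c$, distinct mixed actions $p_1,\dots,p_l$, and positive weights $\lambda_1,\dots,\lambda_l$ that sum to one, such that
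\begin{equation}
\supp p_j=\argmax(c-Ap_j)\ \text{ for all }j,\qquad \mu=\sum_j\lambda_jp_j\ \text{ is a symmetric equilibrium of }A. \label{SPLIT}
\end{equation}
The splitting is \emph{stable} if
\begin{equation}
q(\delta_1+\dots+\delta_l)<0\quad\text{whenever the }\delta_j\in V(\supp p_j)\text{ are not all zero.} \label{STABLE}
\end{equation}
Neither definition refers to a population. Let $\mathcal{N}_l(A)$ be the set of all $n$ such that some population of size $n$ has an $l$-discriminating equilibrium.

\begin{theorem}\label{ThmGeneric}
For every $k$, for Lebesgue-almost every $k\times k$ matrix $A$ and for every $l\geq2$, the following are equivalent:
\begin{enumerate}
\item $A$ has an $l$-splitting;
\item $\mathcal{N}_l(A)$ is infinite;
\item $\mathcal{N}_l(A)$ has positive upper density.
\end{enumerate}
The same holds with stable splittings and evolutionarily stable equilibria in place of splittings and equilibria.
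\end{theorem}

If $A$ has a splitting with $l\geq2$, then it has one with $2\leq l\leq k$: discard $\mu$ if it is among the $p_j$, and apply Carath\'eodory's theorem. For rational $A$, the existence of such a splitting can therefore be decided by the procedure of Tarski (1951).

The criterion explains the known dichotomy. The first condition in (\ref{SPLIT}) implies $q(p_1-p_2)\leq0$, which is impossible in a $2\times2$ coordination game. Reversing a $2\times2$ anti-coordination game with $c=0$ gives a coordination game. Its three symmetric equilibria provide splittings with $l=2$ and $l=3$.

With more actions the sign of $q$ no longer settles the matter. No game sufficiently close to the standard zero-sum rock-paper-scissors game has a splitting with $l\geq2$, although $q$ is negative definite on zero-sum vectors for some of these games.\footnote{Otherwise take splittings with a fixed $l\in\{2,3\}$ of games $A$ that tend to the zero-sum game $A^0$. Then $\mu$ tends to the uniform action, so every action lies in some $\supp p_j$, and $c$ is bounded up to an additive constant. Along a subsequence the $p_j$ tend to optimal strategies of the zero-sum game with payoffs $c_a-c_b-A^0_{ab}$. Their average, the uniform action, is optimal too. Hence the limit of $c$ is constant and every $p_j$ tends to the uniform action. Eventually $p_1$ and $p_2$ have full support, so $A(p_1-p_2)$ is a constant vector. Near $A^0$ this forces $p_1=p_2$.}

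We now turn to statements about every game. For two actions, Laruelle and Rocha (2022) describe the equilibria by linear inequalities in the sizes of the groups. In general any polynomial inequality can appear. Let $P$ be a polynomial in $r\geq1$ variables. A \emph{$P$-partition} of a population is a partition $(T_1,\dots,T_{r+2})$ of $T$ whose parts contain, respectively,
\[
N_1,\ \dots,\ N_r,\quad N_1+\dots+N_r\quad\text{and}\quad 2
\]
individuals, where $N_1,\dots,N_r\geq2$ and $P(N_1,\dots,N_r)>0$.

\begin{theorem}\label{ThmUniversal}
Let $P$ be a polynomial in $r$ variables with integer coefficients and degree at most $d$ in each variable, where $r,d\geq1$. One can compute an integer matrix $A$, whose size depends only on $r$ and $d$, and actions $a_1,\dots,a_r$, such that the following hold in every population.
\begin{enumerate}
\item There is a discriminating equilibrium if and only if there is a $P$-partition.
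\item For every discriminating equilibrium $\alpha$ there is a $P$-partition with $T_j=\{t:\alpha_t(a_j)>0\}$ for $j\leq r$. Every $P$-partition arises in this way from a quasi-strict equilibrium whose groups are its parts.
\item If each part is a single type, the latter equilibrium is evolutionarily stable.
\end{enumerate}
\end{theorem}

We combine this with the theorem of Davis, Putnam, Robinson and Matiyasevich, in Matiyasevich's form with nine unknowns (Jones, 1982). It says that for every recursively enumerable set $X$ of positive integers there is a polynomial $R$ with integer coefficients such that
\begin{equation}
\nu\in X\iff R(\nu,x_1,\dots,x_9)=0\ \text{ for some integers }x_1,\dots,x_9\geq0. \label{DPRM}
\end{equation}

\begin{theorem}\label{ThmUndecidable}
There are an integer $k$ and an algorithm that assigns to every Turing machine an integer $k\times k$ matrix $A$ with the following properties.
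\begin{enumerate}
\item If the machine does not halt, no population has a discriminating equilibrium.
\item If it halts, then for every sufficiently large even $n$, some population of size $n$ with twelve types has a totally discriminating, quasi-strict, evolutionarily stable equilibrium.
\end{enumerate}
Hence it is undecidable whether an integer $k\times k$ game has a discriminating equilibrium in some population. It is also undecidable whether it has one in populations of arbitrarily large size. Both statements remain true for evolutionarily stable equilibria.
\end{theorem}

In particular, the exceptional set in Theorem \ref{ThmGeneric} cannot be removed, and no other computable criterion is valid for all games. Since the question is decidable for each fixed $n$, the size of the smallest population that supports discrimination has no computable bound in terms of the payoffs.

Two further consequences are worth noting. First, let $X$ be any recursively enumerable set of integers greater than one, and take $P=1-R(N_1,N_2-2,\dots,N_{10}-2)^2$ in Theorem \ref{ThmUniversal}. Then $X$ is exactly the set of possible numbers of individuals against whom $a_1$ is used in a discriminating equilibrium. For instance, there is a game in which these numbers are exactly the primes.

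Second, when each individual is a separate type, (\ref{EQ}) is the Nash condition of the $n$-player round robin in which each player uses one mixed action against all the others. So it is undecidable whether a symmetric matrix game, played as a round robin, has an asymmetric Nash equilibrium for some number of players.

\section{Discussion}

The results rest on a single effect. An individual who meets an opponent learns only that they are not that opponent, which accounts for the term $-\alpha_t$ in (\ref{EQ}). If this term is dropped, as it is in an infinite population, any decomposition of a mixed equilibrium into treatments is an equilibrium, even in coordination games. The term has relative size $1/n$, but it is the only thing that distinguishes the incentives against one type from those against another. This is why the reversed game governs large populations.

The same term makes the size of a group visible in equilibrium probabilities. If an action is played with probability $\theta$ against each of $N$ individuals, its weight in $z_t$ is $(N-1)\theta$ inside that group and $N\theta$ outside it. Indifference can therefore multiply a quantity by $N/(N-1)$, and repeated multiplication evaluates polynomials. Mixed actions are essential here. For pure treatments, (\ref{EQ}) is linear in the group sizes, and existence can be decided by integer linear programming.

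The results have limits. Theorem \ref{ThmGeneric} lets the composition of the population vary with $n$, and it does not assert discrimination for every large $n$. The matrices in Theorems \ref{ThmUniversal} and \ref{ThmUndecidable} are large and contain many exact ties, so they rule out a general classification without describing a typical interaction. We do not know the smallest number of actions for which the problem is undecidable, or whether it is decidable for common-interest games.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{LemESS}]
Given $\delta_j\in V(S_j)$, put $\beta_t=\alpha_t+\delta_j/N_j$ for the types $t$ in group $j$. For small $\delta_j$ this is a strategy. By (\ref{EQ}) we have $U(\beta-\alpha,\alpha)=0$, so $\beta$ is a best reply to $\alpha$ and
\[
U(\beta,\beta)-U(\alpha,\beta)=U(\beta-\alpha,\beta-\alpha).
\]
By (\ref{U}), this is the expression in (\ref{ESS}) divided by $n(n-1)$. Necessity follows by homogeneity. If $\alpha$ is quasi-strict and totally discriminating, every best reply has this form, which gives the converse.
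\end{proof}

\vspace{0.35cm}

\begin{proof}[Proof of Theorem \ref{ThmGeneric}]
Fix $l$. We use two standard facts (Bochnak, Coste and Roy, 1998, Chapter 2). A set defined by a first-order formula in real polynomial inequalities is semialgebraic. If $W\subseteq\mathbb{R}^k$ is semialgebraic, then $\overline{W}\setminus W$ has measure zero. By the first fact, each condition in the theorem defines a Borel set of matrices. Clearly condition 3 implies condition 2.

\medskip\noindent\emph{Step 1: reduction to a family with $k$ parameters.}
Let $\Pi_S$ be the orthogonal projection onto $V(S)$. Let $B$ be a matrix such that $\Pi_SB$ is invertible on $V(S)$ for every nonempty $S$. For each $c$ there is then a unique vector $p_S(c)$ that vanishes outside $S$, has coordinate sum one, and makes $c-Bp_S(c)$ constant on $S$. It is affine in $c$, with linear part
\[
D_S=(\Pi_SB|_{V(S)})^{-1}\Pi_S.
\]
For a list $\mathcal{S}=(S_1,\dots,S_l)$ of distinct nonempty sets, let $V=\sum_jV(S_j)$, let $\Pi$ be the orthogonal projection onto $V$, and put
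\[
\chi_{\mathcal{S}}(\lambda)=\det\Big(\Pi B\sum_j\lambda_jD_{S_j}\Big|_V\Big),
\]
with $\chi_{\mathcal{S}}=1$ if $V=\{0\}$. Call $B$ \emph{regular} if the above inverses exist and $\chi_{\mathcal{S}}(1,\dots,1)\neq0$ for every list. The identity matrix is regular, because $\sum_j\Pi_{S_j}$ is positive definite on $V$. Regularity is the nonvanishing of finitely many rational functions, so almost every $B$ is regular.

Fix a regular $B$ and let $A=B+w\mathbf{1}^{\top}$, where $\mathbf{1}$ is the vector of ones. We prove the equivalences for almost every $w\in\mathbb{R}^k$. This suffices. By Fubini's theorem, for some $w$ they then hold for almost every $B$, and translation preserves measure.

\medskip\noindent\emph{Step 2: a parametrization of the equilibria.}
Let $\Omega_{\mathcal{S}}$ be the open set of all $c$ such that, for each $j$, the vector $p_{S_j}(c)$ is positive on $S_j$ and $\argmax(c-Bp_{S_j}(c))=S_j$. For positive integers $N=(N_1,\dots,N_l)$ with sum $n$, define the affine map
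\[
\Phi_{\mathcal{S},N}(c)=\frac{1}{n-1}\Big(c-B\sum_jN_jp_{S_j}(c)\Big).
\]
Consider an $l$-discriminating equilibrium with group sizes $N_j$, treatments $p_j$ and supports $S_j$. Put $c=By+(n-1)w$. Then $A(y-p_j)=c-Bp_j$, so (\ref{EQ}) gives $p_j=p_{S_j}(c)$. Hence the $S_j$ are distinct and $w=\Phi_{\mathcal{S},N}(c)$.

If $c\notin\Omega_{\mathcal{S}}$, then for some $j$ an action $a\notin S_j$ ties with those in $S_j$. Since $p_{S_j}(c)$ does not depend on $c_a$, this puts $c$ on one of finitely many hyperplanes. Their images under the countably many maps $\Phi_{\mathcal{S},N}$ form a null set. For $w$ outside this set, every $l$-discriminating equilibrium has $c\in\Omega_{\mathcal{S}}$.

Conversely, suppose that $c\in\Omega_{\mathcal{S}}$ and $w=\Phi_{\mathcal{S},N}(c)$. The same identity shows that the $p_{S_j}(c)$ form a quasi-strict, totally discriminating equilibrium of the population with $l$ types of sizes $N_j$.

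\medskip\noindent\emph{Step 3: condition 2 implies condition 1.}
Let $W_{\mathcal{S}}$ be the set of $w$ for which there are $c\in\Omega_{\mathcal{S}}$ and positive weights $\lambda_j$ with sum one such that
\begin{equation}
S_1\cup\dots\cup S_l\subseteq\argmax(B\mu+w),\qquad\text{where }\mu=\sum_j\lambda_jp_{S_j}(c). \label{W}
\end{equation}
For a mixed action $p$ we have $c-Bp=(c+w)-Ap$. So $A$ has an $l$-splitting exactly when $w$ lies in some $W_{\mathcal{S}}$.

Let $W^*_{\mathcal{S}}$ be defined in the same way with the extra requirement $\chi_{\mathcal{S}}(\lambda)\neq0$. It is dense in $W_{\mathcal{S}}$. Indeed, $\chi_{\mathcal{S}}$ is a nonzero homogeneous polynomial, so we can perturb $\lambda$ and adjust $w$ to keep $B\mu+w$ fixed. Since $W^*_{\mathcal{S}}$ is semialgebraic, the three sets $W^*_{\mathcal{S}}\subseteq W_{\mathcal{S}}\subseteq\overline{W_{\mathcal{S}}}$ differ by null sets.

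Suppose that $w$ is outside the null set of Step 2 and satisfies condition 2. One list $\mathcal{S}$ then occurs for arbitrarily large $n$. For such an equilibrium put $\lambda_j=N_j/n$, so that $\mu=y/n$. By (\ref{EQ}), each action in $\bigcup_jS_j$ is within $2\max_{a,b}|A_{ab}|/n$ of being a best reply to $\mu$. Raising the corresponding coordinates of $w$ by at most that amount gives (\ref{W}). Thus $w\in\overline{W_{\mathcal{S}}}$, and so $w\in W_{\mathcal{S}}$ apart from a null set.

\medskip\noindent\emph{Step 4: from real weights to integer sizes.}
Let $E_n$ be the set of $w$ for which some population of size $n$, with at least two individuals of each type, has an $l$-discriminating equilibrium. We claim that for each $w\in W^*_{\mathcal{S}}$ there are $\eta,\varrho>0$ such that, for all large $n$, the set $E_n$ contains a ball of radius $\eta/n$ lying within distance $\varrho/n$ of $w$.

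Take $c$ and $\lambda$ as in the definition of $W^*_{\mathcal{S}}$, and let $\xi=B\mu+w$. For large $n$ choose integers $N_j\geq2$ with sum $n$ and $|N_j-n\lambda_j|\leq1$. By (\ref{W}), adding a nonnegative multiple of $\xi$ to a point of $\Omega_{\mathcal{S}}$ keeps it in $\Omega_{\mathcal{S}}$ and changes no $p_{S_j}$. Hence, for $x$ in a fixed small ball about zero, Step 2 shows that $E_n$ contains
\[
\Phi_{\mathcal{S},N}\big(c+x+(n-1)\xi\big)=w+\frac{h_n+(I-BD^{(n)})x}{n-1}.
\]
Here $D^{(n)}=\sum_jN_jD_{S_j}$, and the vector $h_n=c+B\big((n-1)\mu-\sum_jN_jp_{S_j}(c)\big)$ is bounded.

It remains to bound the inverse of $I-BD^{(n)}$ uniformly in $n$. Suppose that $x-BD^{(n)}x=u$. Since $D^{(n)}=D^{(n)}\Pi$, we have $(I-\Pi BD^{(n)})\Pi x=\Pi u$. On $V$ the map $\Pi BD^{(n)}/n$ has an invertible limit, because $\chi_{\mathcal{S}}(\lambda)\neq0$. Therefore $\|\Pi x\|=O(\|u\|/n)$. It follows that $\|D^{(n)}x\|=O(\|u\|)$, and then that $\|x\|=O(\|u\|)$. This proves the claim.

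\medskip\noindent\emph{Step 5: condition 1 implies condition 3.}
We use a density argument of a kind familiar in metric Diophantine approximation. Let $Z_0$ be the set of $w\in W^*_{\mathcal{S}}$ for which $\{n:w\in E_n\}$ has density zero. Fix positive integers $\varrho$ and $h$. Let $Z$ be the set of $w\in Z_0$ with $\|w\|\leq h$ such that, for every $n\geq h$, the set $E_n$ fills at least a fraction $1/h$ of the ball with center $w$ and radius $\varrho/n$. By Step 4, these countably many Borel sets cover $Z_0$.

Let $\phi_n$ be the uniform probability density on the ball of radius $\varrho/n$ about zero, and write $|\cdot|$ for Lebesgue measure. Since $\phi_n*1_Z\to1_Z$ in $L^1$,
\[
\frac{|Z|}{h}\leq\int_Z\phi_n*1_{E_n}=\int_{E_n}\phi_n*1_Z=|E_n\cap Z|+o(1).
\]
By the definition of $Z_0$ and dominated convergence, the Ces\`aro averages of $|E_n\cap Z|$ tend to zero. So $|Z|=0$, and hence $|Z_0|=0$. Thus condition 3 holds for almost every $w\in W_{\mathcal{S}}$.

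\medskip\noindent\emph{Step 6: stability.}
On vectors with zero sum, $q$ does not depend on $w$. So (\ref{STABLE}) is a property of the list $\mathcal{S}$. The list of an evolutionarily stable equilibrium has this property. Indeed, (\ref{ESS}) with a single nonzero $\delta_j$ gives $q(\delta_j)<0$, and then (\ref{ESS}) implies (\ref{STABLE}). Conversely, by compactness of the unit sphere, (\ref{STABLE}) implies (\ref{ESS}) once all $N_j$ are large. For such lists and large $n$, Lemma \ref{LemESS} shows that the equilibria of Step 4 are evolutionarily stable. Steps 3--5 therefore apply with only these lists, and with evolutionary stability added to the definition of $E_n$.
\end{proof}

\vspace{0.35cm}

\begin{proof}[Proof of Theorem \ref{ThmUniversal}]
We specify row $a$ of $A$ by the linear form $\pi_a(z)=(Az)_a$. All coefficients are rational, and we clear denominators at the end.

\medskip\noindent\emph{Step 1: the game.}
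Let $J=\{0,\dots,d\}^r$, with unit vectors $e_j$ and $|v|=\sum_jv_j$. For $v\neq0$ in $J$, let $j(v)$ be the first index with $v_j>0$, and let $v^-=v-e_{j(v)}$. The \emph{ordinary} actions form three classes:
\[
\mathcal{C}=\{o\}\cup\{m_v:v\in J,\ v\neq0\},\qquad\mathcal{F}=\{f\}\cup\{b_v:v\in J\},\qquad\mathcal{G}=\{g\}.
\]
We call $o,f,g$ the \emph{base} actions and $m_v,b_v$ the \emph{auxiliary} actions. Action $m_v$ will perform a multiplication and $b_v$ will record the result. We set $a_j=m_{e_j}$. The remaining actions, defined below, are \emph{objections}.

Let $C(z)$, $F(z)$ and $G(z)$ be the sums of the coordinates of $z$ over the three classes. Let $M(z)$ be the sum over auxiliary actions and $H(z)$ the sum over objections. Put
\[
\Delta=G-C,\qquad\Lambda_v(z)=z(m_v)-z(b_{v^-}),
\]
\[
\kappa=2^{rd},\qquad\gamma=\frac{1}{100\kappa|J|},\qquad\varepsilon_{b_v}=(5r)^{-2|v|},\qquad\varepsilon_{m_v}=(5r)^{1-2|v|}.
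\]
The payoffs of the ordinary actions are, with $v\neq0$,
\begin{equation}
\begin{gathered}
\pi_o=4\Delta,\qquad\pi_f=F,\qquad\pi_g=-4\Delta,\qquad\pi_{b_0}=\pi_f+\gamma F-z(b_0),\\
\pi_{m_v}=\pi_o-\varepsilon_{m_v}\Lambda_v,\qquad\pi_{b_v}=\pi_f+\varepsilon_{b_v}\big(z(m_v)-2z(b_v)\big).
\end{gathered}\label{PAY}
\end{equation}

For a polynomial $R(\rho)=\sum_{v\in J}R_v\rho^v$ in the variables $\rho_1,\dots,\rho_r$, let $[R]$ be the linear form $\sum_vR_vz(b_v)$. Define
\[
Q(\rho)=\Big(2P\Big(\frac{\rho_1}{\rho_1-1},\dots,\frac{\rho_r}{\rho_r-1}\Big)-1\Big)\prod_j(\rho_j-1)^d,\qquad\tau=\frac12\Big[\prod_j(\rho_j-1)\Big].
\]
Note that $Q$ is a polynomial with exponents in $J$. Each class has a list of linear forms, called its \emph{tests}. All three classes have the tests
\begin{itemize}
\item[(T1)] $\pm(2\Delta-sF)-F/20$, where $s=1,0,-1$ for $\mathcal{C},\mathcal{F},\mathcal{G}$ respectively;
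\item[(T2)] $H+M-F/20$, except that for $\mathcal{G}$ the form is $2H+M-F/20$.
\end{itemize}
Class $\mathcal{F}$ also has
\begin{itemize}
\item[(T3)] $F-C$.
\end{itemize}
Class $\mathcal{C}$ also has
\begin{itemize}
\item[(T4)] $\Lambda_w-\kappa\Lambda_v-\frac12\big(z(b_w)-z(b_{w^-})\big)$, for all nonzero $v,w\in J$ with $j(v)=j(w)$;
\item[(T5)] $\tau-\Lambda_{e_j}-\Lambda_{e_{j'}}$, for all $j\neq j'$;
\item[(T6)] $\tau+\sum_j\big(\Lambda_{e_j}-[\rho_j-1]\big)$;
\item[(T7)] $-[Q]$.
\end{itemize}
Let $\omega\geq1$ bound the absolute values of the coefficients of all tests. For each ordinary action $a$ and each entry $\psi$ in the list of its class, there is one objection, with payoff
\[
\pi_a+\frac{\psi}{10\omega}.
\]
This defines $A$. The number of actions depends only on $r$ and $d$.

From now on we index $\alpha$ and $z$ by individuals, so that $z_i=\sum_{h\neq i}\alpha_h$. Individual $i$ \emph{receives} action $a$ if $\alpha_i(a)>0$. An individual who receives an action of a class is a \emph{member} of that class. In an equilibrium, every test of a class is nonpositive at $z_i$ for each member $i$, since otherwise an objection would beat an action that $i$ receives. By (T1), an individual with $F(z_i)>0$ belongs to at most one class.

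In Steps 2--4, $\alpha$ is any discriminating equilibrium.

\medskip\noindent\emph{Step 2: there are members, and each has $F(z_i)>0$.}
If there are no members, every $z_i$ is supported on objections. The objection made from $g$ and (T2) is then the unique best reply to every $z_i$, so $\alpha$ does not discriminate.

Suppose that a member $i$ has $F(z_i)=0$. Tests (T1) and (T2) give $\Delta(z_i)=H(z_i)=M(z_i)=0$. So every other individual $h$ receives only $o$ or $g$, and has $F(z_h)=\varphi$, where $\varphi=F(\alpha_i)\leq1$.

If $\varphi=0$, the same reasoning applies to every $h$. Then everybody, including $i$, receives only $o$ or $g$, and $\Delta(\alpha_h)=\Delta(y)$ for all $h$. Again $\alpha$ does not discriminate.

If $\varphi>0$, each $h\neq i$ belongs to a single class, so its treatment is pure. Since $\Delta(z_i)=0$, some $h$ gets $o$ and some $h'$ gets $g$. Then $\Delta(z_h)-\Delta(z_{h'})=2$. But (T1) bounds this difference by $21\varphi/20$, a contradiction.

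\medskip\noindent\emph{Step 3: the sizes of the classes.}
By Step 2, nobody belongs to two classes, and $\mathcal{F}$ has at least two members. For a member $i$ of $\mathcal{F}$, tests (T3) and (T1) give $C(z_i)\geq F(z_i)>0$ and $G(z_i)\geq\frac{39}{40}F(z_i)>0$. So $\mathcal{C}$ has a member $h$ and $\mathcal{G}$ has a member $h'$. We have $F(z_h)=F(z_{h'})=F(y)$, and (T1) gives
\[
\tfrac{19}{20}F(y)\leq\Delta(z_h)-\Delta(z_{h'})=C(\alpha_h)+G(\alpha_{h'})\leq2.
\]
Thus $F(y)\leq40/19$. Since $y\leq z_h+z_{h'}$ coordinatewise, (T2) gives
\[
H(y)+M(y)\leq F(y)/10\leq4/19.
\]
Consequently every individual is a member of exactly one class, and receives its base action with probability at least $15/19$. As $3\cdot15/19>40/19$, class $\mathcal{F}$ has exactly two members.

For either of them $\Delta(z_i)=\Delta(y)$ and $F(z_i)\leq1$, so (T1) gives $|\Delta(y)|\leq1/40$. The numbers of members of $\mathcal{C}$ and $\mathcal{G}$ exceed $C(y)$ and $G(y)$ by amounts between $0$ and $H(y)$. These two integers therefore differ by at most $1/40+4/19<1$, so they are equal.

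\medskip\noindent\emph{Step 4: the equilibrium evaluates $P$.}
For every individual the base action of their class is a best reply. For a member $i$ of $\mathcal{F}$, the inequality $\pi_{b_0}\leq\pi_f$ gives $z_i(b_0)\geq\gamma F(z_i)>0$. Hence $u:=y(b_0)>0$.

We proceed by induction on $|v|$. Let $v\neq0$, suppose that $y(b_{v^-})>0$, and put $\theta_v=y(m_v)-y(b_{v^-})$. Let $I_v$ be the set of individuals who receive $m_v$. A member $i$ of $\mathcal{C}$ receives no action $b_w$. So (\ref{PAY}) gives
\[
\Lambda_v(z_i)=\theta_v-\alpha_i(m_v)\geq0,\qquad\text{with equality if }i\in I_v.
\]
In particular $\theta_v\geq0$, so $y(m_v)>0$ and $I_v$ is nonempty. Each individual in $I_v$ receives $m_v$ with probability $\theta_v>0$. Hence $y(m_v)=|I_v|\theta_v$ and $y(b_{v^-})=(|I_v|-1)\theta_v$, which forces $|I_v|\geq2$.

For both members $i$ of $\mathcal{F}$, the inequality $\pi_{b_v}\leq\pi_f$ reads $z_i(b_v)\geq y(m_v)/2>0$. Here $z_i(b_v)$ is the probability with which the other member receives $b_v$. So both receive $b_v$, and both inequalities are equalities. Therefore
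\begin{equation}
y(b_v)=y(m_v)=\frac{|I_v|}{|I_v|-1}\,y(b_{v^-})>0, \label{MULT}
\end{equation}
which completes the induction.

Suppose that $j(v)=j(w)$ and $i\in I_v\setminus I_w$. Then (T4) takes the value $\theta_w-\theta_w/2>0$ at $z_i$, which is impossible. So $I_v=I_{e_{j(v)}}$ for every $v\neq0$. Put $N_j=|I_{e_j}|\geq2$ and $\bar\rho_j=N_j/(N_j-1)$. By (\ref{MULT}), $y(b_v)=u\bar\rho^{\,v}$ for all $v\in J$. Thus $[R](z_i)=uR(\bar\rho)$ for every member $i$ of $\mathcal{C}$ and every polynomial $R$ with exponents in $J$. In particular $\tau(z_i)>0$.

Test (T5) now shows that the sets $I_{e_j}$ are disjoint. Test (T6) reads $\tau(z_i)\leq\sum_j\alpha_i(m_{e_j})$, so they cover the members of $\mathcal{C}$. Test (T7) gives $Q(\bar\rho)\geq0$. Since $\bar\rho_j/(\bar\rho_j-1)=N_j$, this means that $2P(N_1,\dots,N_r)\geq1$.

The sets $I_{e_1},\dots,I_{e_r}$, the members of $\mathcal{G}$ and the members of $\mathcal{F}$ are defined by their treatments, so they are unions of types. By Step 3 they form a $P$-partition as in part 2 of the theorem.

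\medskip\noindent\emph{Step 5: every $P$-partition gives a quasi-strict equilibrium.}
Given a $P$-partition, put $\bar\rho_j=N_j/(N_j-1)\in(1,2]$ and $u=2\gamma$. For $v\neq0$ put
\[
\theta_v=\frac{u\bar\rho^{\,v}}{N_{j(v)}}=\frac{u\bar\rho^{\,v^-}}{N_{j(v)}-1}=u\bar\rho^{\,v}-u\bar\rho^{\,v^-}.
\]
Define $\alpha$ as follows.
\begin{itemize}
\item Against $T_j$, for $j\leq r$, play each $m_v$ with $j(v)=j$ with probability $\theta_v$, and otherwise play $o$.
\item Against $T_{r+1}$, play $g$.
\item Against $T_{r+2}$, play each $b_v$ with probability $u\bar\rho^{\,v}/2$, and otherwise play $f$.
\end{itemize}
Then $y(b_v)=u\bar\rho^{\,v}\leq2\gamma\kappa$ for all $v$, and $y(m_v)=y(b_v)$ for $v\neq0$. So $M(y)\leq1/25$, and each base action above has positive probability. Also $H(y)=0$. The values at $z_i$ are
\[
\begin{array}{c|cc|ccc}
\text{class of }i&\Delta&F&\pi_o&\pi_f&\pi_g\\\hline
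\mathcal{C}&1&2&4&2&-4\\
\mathcal{F}&0&1&0&1&0\\
\mathcal{G}&-1&2&-4&2&4
\end{array}
\]

Consider first the ordinary actions in the class of $i$. For a member of $\mathcal{F}$, every $b_v$ ties with $f$ by (\ref{PAY}). For an individual in $T_j$ with $j\leq r$, we have $\Lambda_v(z_i)=0$ if $j(v)=j$, and $\Lambda_v(z_i)=\theta_v>0$ otherwise. So the best actions within the class are exactly those that $i$ receives.

Next, all tests of the class of $i$ are strictly negative at $z_i$. For (T1)--(T3) this follows from the table, from $M(y)<1/20$ and from $\sum_jN_j\geq2$. Test (T4) equals either $-\theta_w/2$ or $\theta_w/2-\kappa\theta_v$, and we have $\theta_w\leq\kappa\theta_v$ when $j(v)=j(w)$. Tests (T5) and (T6) are negative because $\tau(z_i)\leq\theta_{e_j}/2$ for every $j$. Test (T7) is negative because $P(N_1,\dots,N_r)\geq1$. Hence no objection attached to this class is a best reply.

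Finally, the base actions of the other classes earn at least $1$ less than that of $i$. The extra terms for auxiliary actions in (\ref{PAY}) add at most $1/25$. Tests (T1)--(T3) are at most $4$ at $z_i$. Tests (T4)--(T7) involve only auxiliary coordinates, so they are at most $\omega/25$. An objection therefore adds at most $2/5$. Since $1/25+2/5<1$, none of these actions is a best reply. So $\alpha$ is a quasi-strict equilibrium. Its $r+2$ treatments have different supports, and $a_j$ is played exactly against $T_j$. This proves parts 1 and 2.

\medskip\noindent\emph{Step 6: stability.}
Suppose that each part is a single type, and take $\delta_t\in V(\supp\alpha_t)$, not all zero. Let $\delta=\sum_t\delta_t$. Each auxiliary action $a$ is received by exactly one type $t(a)$. The numbers $x_a=\delta(a)$ therefore determine all the $\delta_t$, and they are not all zero. Let $\bar a$ be the base action in the class of $a$. The expression in (\ref{ESS}) equals
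\[
\sum_t\delta_t^{\top}A\Big(\delta-\frac{\delta_t}{n_t}\Big)=\sum_ax_a\,(\pi_a-\pi_{\bar a})\Big(\delta-\frac{\delta_{t(a)}}{n_{t(a)}}\Big).
\]
Since $F(\delta_t)=0$ for every $t$, (\ref{PAY}) turns this into
\[
-\frac{x_{b_0}^2}{2}+\sum_{v\neq0}\varepsilon_{m_v}x_{m_v}\Big(x_{b_{v^-}}-\Big(1-\frac{1}{N_{j(v)}}\Big)x_{m_v}\Big)+\sum_{v\neq0}\varepsilon_{b_v}x_{b_v}\big(x_{m_v}-x_{b_v}\big).
\]
The coefficient of each $x_a^2$ is at most $-\varepsilon_a/2$. Call $b_{v^-}$ the parent of $m_v$, and $m_v$ the parent of $b_v$. Each cross term has the form $\varepsilon_ax_ax_{a'}$, where $a'$ is the parent of $a$, and is at most $\varepsilon_a(x_a^2/4+x_{a'}^2)$. An action $a$ has at most $r$ children, each of weight $\varepsilon_a/(5r)$. The whole expression is therefore at most
\[
\Big(-\frac12+\frac14+\frac15\Big)\sum_a\varepsilon_ax_a^2<0.
\]
Lemma \ref{LemESS} gives part 3.
\end{proof}

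\vspace{0.35cm}

\begin{proof}[Proof of Theorem \ref{ThmUndecidable}]
Let $X$ be the set of indices of the Turing machines that halt on the empty input, and fix $R$ as in (\ref{DPRM}). To the machine with index $\nu$ assign the polynomial
\[
P_\nu(N_1,\dots,N_{10})=1-R(\nu,N_1-2,\dots,N_9-2)^2,
\]
which does not depend on $N_{10}$. Its degree is bounded independently of $\nu$. Theorem \ref{ThmUniversal}, with $r=10$ and a fixed $d$, therefore gives a matrix of a fixed size $k$.

If the machine does not halt, then $P_\nu\leq0$ at all integer points with $N_j\geq2$. No population has a $P_\nu$-partition, so none has a discriminating equilibrium.

If it halts, choose integers $N_1,\dots,N_9\geq2$ with $P_\nu=1$, and let $N_{10}\geq2$ be arbitrary. Consider the population with twelve types, of sizes $N_1,\dots,N_{10}$, $\sum_jN_j$ and $2$. By Theorem \ref{ThmUniversal} it has a totally discriminating, quasi-strict, evolutionarily stable equilibrium. As $N_{10}$ varies, its size $2\sum_jN_j+2$ takes every sufficiently large even value.

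An algorithm for any of the problems in the statement would thus decide the halting problem.
\end{proof}

\section*{References}

\begingroup
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Acevedo, J., Blekherman, G., Debus, S., Riener, C. (2023). The wonderful geometry of the Vandermonde map. arXiv:2303.09512.

Barreira da Silva Rocha, A., Laruelle, A. (2013). Evolution of cooperation in the snowdrift game with heterogeneous population. \emph{Advances in Complex Systems} 16, 1350036.

Bochnak, J., Coste, M., Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer.

Conitzer, V., Sandholm, T. (2008). New complexity results about Nash equilibria. \emph{Games and Economic Behavior} 63, 621--641.

Daskalakis, C., Goldberg, P.W., Papadimitriou, C.H. (2009). The complexity of computing a Nash equilibrium. \emph{SIAM Journal on Computing} 39, 195--259.

Datta, R.S. (2003). Universality of Nash equilibria. \emph{Mathematics of Operations Research} 28, 424--432.

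Garg, J., Mehta, R., Vazirani, V.V., Yazdanbod, S. (2018). $\exists\mathbb{R}$-completeness for decision versions of multi-player (symmetric) Nash equilibria. \emph{ACM Transactions on Economics and Computation} 6(1).

Gilboa, I., Zemel, E. (1989). Nash and correlated equilibria: some complexity considerations. \emph{Games and Economic Behavior} 1, 80--93.

Haigh, J. (1975). Game theory and evolution. \emph{Advances in Applied Probability} 7, 8--11.

Hatami, H., Norine, S. (2011). Undecidability of linear inequalities in graph homomorphism densities. \emph{Journal of the American Mathematical Society} 24, 547--565.

I\~{n}arra, E., Laruelle, A. (2012). Artificial distinction and real discrimination. \emph{Journal of Theoretical Biology} 305, 110--117.

I\~{n}arra, E., Laruelle, A., Zuazo-Garin, P. (2015). Games with perceptions. \emph{Journal of Mathematical Psychology} 64--65, 58--65.

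Jones, J.P. (1982). Universal Diophantine equation. \emph{Journal of Symbolic Logic} 47, 549--571.

Laruelle, A., Rocha, A. (2022). Discrimination in heterogeneous games. arXiv:2206.05087.

Prasad, K. (1991). Computability and randomness of Nash equilibrium in infinite games. \emph{Journal of Mathematical Economics} 20, 429--442.

Tarski, A. (1951). \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press.

\endgroup

\end{document}
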